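# The worst-case distribution in distributionally robust reinsurance with expectile

Claude

*Autonomous unpublished manuscript*

**Keywords:** Expectile; distributional robustness; worst-case distribution; stop-loss; change-loss

## Abstract

An insurer faces a non-negative loss with known mean and variance, measures risk by an expectile of level $\alpha>1/2$, and buys stop-loss reinsurance under the expected value premium principle. Xie *et al.* (2023) reduced the search for the worst-case distribution to three-point distributions and left its explicit form open. We determine it for every deductible, in closed form or up to one root of a polynomial of degree at most six, and we settle its existence and uniqueness. When the variance is treated as an upper bound, which does not change the worst-case value, two atoms suffice for all deductibles if and only if the safety loading does not exceed an explicit threshold. Above the threshold, three atoms are needed exactly on an explicit interval of deductibles. We also show that three-point distributions give the worst-case value of every change-loss contract, and we construct an example, with a convex contract and a large loading, in which four points are needed.

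## 1. Introduction

Since Borch (1960) and Arrow (1963), optimal reinsurance has mostly been studied for a known loss distribution. For the expectile, introduced by Newey and Powell (1987) and studied as a risk measure by Bellini *et al.* (2014), this problem was solved by Cai and Weng (2016). Han *et al.* (2026) recently extended it to heterogeneous beliefs.

When only moments are available, a contract can be judged by its worst case. Sharp mean-variance bounds for expectations of piecewise linear functions go back to Scarf (1958); see Natarajan and Zhou (2007) for functions with three pieces. Liu and Mao (2022) solved the robust stop-loss problem for Value-at-Risk and Conditional Value-at-Risk. Cai *et al.* (2024) computed worst-case distortion risk measures of stop-loss and limited losses. Hu *et al.* (2024) studied the worst-case expectile of the loss itself. Li *et al.* (2026) obtained optimality conditions for a fixed distortion of a transformed loss, and global solutions for convex piecewise linear transforms. None of these results covers the sum of the expectile of a limited loss and a stop-loss premium.

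The closest work is Xie *et al.* (2023), whose main theorem says that the worst-case value of this sum is unchanged if only three-point distributions are allowed. What remains is a nonconvex program in six variables, which they treat numerically. They leave the explicit worst-case distribution for future work. For change-loss contracts they report a reduction to four points only (their Remark 3).

In this paper, we solve their worst-case problem for every deductible and every level $\alpha>1/2$. We identify all maximizers, decide when the third atom is needed, and show that their sufficient condition for attainment is also necessary. We then extend the three-point reduction of the value to change-loss contracts and show that it fails for some convex contracts. The reduction by conditional expectations is taken from Xie *et al.* (2023), and the use of quadratic majorants is Scarf's. The main new step is a lower bound for the second moment that is strictly convex along the relevant level lines of the objective. It makes the first-order conditions for a three-point distribution sufficient for global optimality.

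Section 2 formulates the problem. Section 3 states the results, and Section 4 proves them. Section 5 contains numerical examples, and Section 6 concludes.

## 2. Expectile and problem formulation

### 2.1. Expectile

Throughout, $\alpha\in(1/2,1)$ and
$$\kappa=\frac{\alpha}{1-\alpha},\qquad \beta=\kappa-1,\qquad b=\frac\beta\kappa .$$

**Definition 1.** *The expectile $e_\alpha(Y)$ of an integrable random variable $Y$ is the unique solution $e$ of $\kappa\mathbb E[(Y-e)_+]=\mathbb E[(e-Y)_+]$.*

The following facts are standard; see Bellini *et al.* (2014).

**Proposition 1.** *Let $e=e_\alpha(Y)$.*

(i) *$e$ is the unique solution of $e=\mathbb E[Y]+b\,\mathbb E[(e-Y)_+]$.*

(ii) *For every event $A$,*
$$e\ge\frac{\mathbb E[Y]+\beta\mathbb E[Y1_A]}{1+\beta\mathbb P(A)},$$
*with equality for $A=\{Y>e\}$.*

(iii) *$|e_\alpha(Y)-e_\alpha(Y')|\le\kappa\,\mathbb E|Y-Y'|$.*

*Proof.* The equation in (i) and the equation $\mathbb E[Y-e]+\beta\mathbb E[(Y-e)_+]=0$ are both rearrangements of the definition. The second gives (ii), because $(Y-e)1_A\le(Y-e)_+$. Part (iii) follows from (ii). $\square$

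### 2.2. The worst-case problem

Fix $\mu,\sigma>0$ and a safety loading $\theta>0$, and put $s=\mu^2+\sigma^2$. Let $S$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and variance $\sigma^2$. Let $\bar S$ be the corresponding set with variance at most $\sigma^2$. The subsets with at most $j$ atoms and no other mass are $S_j$ and $\bar S_j$. We write $[x_1,p_1;\dots;x_j,p_j]$ for the distribution with mass $p_i$ at $x_i$.

A *contract* is a function $I$ with $I(0)=0$ such that $I(x)$ and $R(x)=x-I(x)$ are nondecreasing. Its cost when $X\sim F$ is
$$J_I(F)=e_\alpha(R(X))+(1+\theta)\mathbb E[I(X)].$$
For the stop-loss contract $I(x)=(x-d)_+$ we write $J$ for $J_I$ and put $\Delta=d-\mu$. The problem is to find
$$V(d)=\sup_{F\in S}\big\{e^F_\alpha(X\wedge d)+(1+\theta)\mathbb E^F[(X-d)_+]\big\}.\tag{2.1}$$
For $d=0$ the objective is the constant $(1+\theta)\mu$.

**Proposition 2.** *In the Wasserstein metric of order one, $\bar S$ and $\bar S_j$ are compact and $J_I$ is continuous. The closure of $S$ is $\bar S$, and the closure of $S_3$ contains $\bar S_2$. In particular, $\sup_S J_I=\max_{\bar S}J_I$.*

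*Proof.* Compactness follows from the bound on second moments, and continuity from Proposition 1(iii). Let $X\sim F\in\bar S\setminus S$, let $A$ be an event with $\mathbb E[X^21_A]>0$, and put $t=(s-\mathbb E[X^2])/\mathbb E[X^21_A]$. Let $U$ be independent of $(X,1_A)$, with mean one and values $1-\eta$ and $1+t/\eta$. Then $\operatorname{Var}(U)=t$ and $\mathbb E|U-1|\le2\eta$. Replacing $X$ by $UX$ on $A$ gives a distribution in $S$ that tends to $F$ as $\eta\downarrow0$. If $F\in\bar S_2$, let $A$ be the event that $X$ takes its largest value. $\square$

Unless another set is named, a *maximizer* means a maximizer over $\bar S$. The worst-case distributions of (2.1) are the maximizers with variance $\sigma^2$.

## 3. Main results

### 3.1. The worst-case distribution

The solution involves two families of distributions. For $z>0$, let $\sigma_z=\min\{\sigma,\mu/z\}$ and
$$F_z=\Big[\mu-\sigma_z z,\ \frac1{1+z^2};\ \ \mu+\frac{\sigma_z}z,\ \frac{z^2}{1+z^2}\Big]\in\bar S_2 .$$
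This distribution belongs to $S$ if and only if $z\le\bar z:=\mu/\sigma$.

In the second family, the two upper atoms are symmetric about the deductible:
$$F=[a,\,1-p;\ \ d-r,\,p-q;\ \ d+r,\,q],\tag{3.1}$$
where $a,r\ge0$, $0\le q\le p$, $0<p<1$ and $L:=d-r-a>0$. Put $m=qr=\mathbb E[(X-d)_+]$. Reflecting the top atom about $d$ preserves $\mathbb E[(X-d)^2]$ and lowers the mean by $2m$. Hence $F\in S$ if and only if
$$\mu-a=pL+2m,\qquad \sigma^2=p(1-p)L^2+4m(m+\Delta).\tag{3.2}$$
When $r>0$, the pair $(a,m)$ therefore determines $F$ through
$$p=\frac{(\mu-a-2m)^2}{(\mu-a-2m)^2+\sigma^2-4m(m+\Delta)},\quad L=\frac{\mu-a-2m}{p},\quad r=d-a-L,\quad q=\frac mr.\tag{3.3}$$

**Definition 2.** *Put $M=1+\beta p$ and $k=\kappa(pL+m)/(ML)$. The distribution (3.1), with its parameters, is balanced if it belongs to $S$ and*
$$\big((1+\theta)M-\kappa\big)L=4\beta kr,\tag{3.4}$$
$$k\le\tfrac12,\qquad a(1-2k)=0.\tag{3.5}$$
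*It is proper if $r>0$ and $0<q<p$.*

Next we define the thresholds. Let
$$z_0=\min\{\bar z,\kappa^{-1/2}\},\qquad \theta_0=\frac{\beta}{1+\kappa z_0^2}=\beta\max\Big\{\frac12,\frac{\sigma^2}{\sigma^2+\kappa\mu^2}\Big\},$$
$$d_+=\mu+\frac\sigma{z_0}+\frac{\sigma(1+\kappa z_0^2)^2}{4\beta\kappa z_0^3}(\theta-\theta_0)_+.$$
If $\theta\le\theta_0$, put $d_-=d_+$. If $\theta>\theta_0$, let $\zeta^*$ be the positive root of $(\theta+b)\zeta^2+(\theta-b)\zeta=\beta$, and put
$$\zeta_1=\min\{\kappa\bar z^2,\zeta^*\},\qquad z_1=\sqrt{\zeta_1/\kappa},\qquad \rho_1=\Big(1+\frac{(1+\zeta_1)(\theta(1+\zeta_1)-\beta)}{\beta\zeta_1(1+z_1^2)}\Big)^{-1/2},$$
$$d_-=\mu+\frac\sigma2\Big(\frac{1+\rho_1}{z_1}-(1-\rho_1)z_1\Big).$$
The proof will show that $0<\rho_1<1$.

Finally, let
$$h(z)=\frac{1+\theta}{1+z^2}-\frac1{1+\kappa z^2},\qquad z_h=\bigg(\frac{(\sqrt\kappa-\sqrt{1+\theta})_+}{\kappa\sqrt{1+\theta}-\sqrt\kappa}\bigg)^{1/2}.$$
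By Lemma 1 below, the equation
$$\sigma h(z)+(\Delta+\sigma z)h'(z)=0\tag{3.6}$$
has exactly one root $z^\circ>(-\Delta/\sigma)_+$. After clearing denominators, it has degree six. Put $z_d=\min\{\sigma/\Delta,\sqrt{\mu/\Delta}\}$ if $\Delta>0$, and $z_d=\infty$ otherwise. The upper atom of $F_z$ is at least $d$ exactly when $z\le z_d$. Define
$$\hat z=\min\big\{z^\circ,\ z_d,\ \max\{\bar z,z_h\}\big\}.$$

**Theorem 1.** *Let $\alpha\in(1/2,1)$ and $\mu,\sigma,\theta,d>0$. Then $d_-<d_+$ if and only if $\theta>\theta_0$. A maximizer $F^*$ and the value (2.1) are as follows.*

(i) *If $d\ge d_+$, then $F^*=F_{z_0}$ and $V(d)=\mu+\theta_0\sigma z_0$.*

(ii) *If $d\le d_-$ and $d<d_+$, then $F^*=F_{\hat z}$ and*
$$V(d)=(1+\theta)\mu-\theta d+\min\{d,\Delta+\sigma\hat z\}\,h(\hat z).\tag{3.7}$$

(iii) *If $d_-<d<d_+$, there is exactly one proper balanced distribution, and it is $F^*$. If its lowest atom $a$ is positive, which always holds when $\sigma^2\le\kappa\mu^2$, then*
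$$\omega=\frac12\sqrt{\frac{4\Delta^2+(4-\kappa)\sigma^2}{\theta^2+\theta\beta+\beta b}},\qquad m=\frac{\sigma^2-\beta b\omega^2}{2\Delta+(2\theta+\beta)\omega},\qquad a=\mu-b\omega-m,\tag{3.8}$$
*and $V(d)=\mu+\beta b\omega/2+(\theta+\beta/2)m$. If $a=0$, then, with $v=\mu-2m$ and $Q=s-4dm$, the number $m$ solves the quartic equation*
$$(1+\theta)(Q+\beta v^2)^2=\kappa Q(Q+\beta v^2)+4\beta\kappa(\mu-m)v(dv-Q),\tag{3.9}$$
*and $V(d)=\kappa(\mu-m)Q/(Q+\beta v^2)+(1+\theta)m$.*

*The maximizer is unique, except in case (ii) with $\bar z<\hat z<z_d$. In that case, the maximizers are the $F\in\bar S$ with $\mathbb P(X=0)=1/(1+\hat z^2)$ and $\mathbb P(0<X<d)=0$.*

In case (iii), equations (3.8) and (3.9) give at most five pairs $(a,m)$. Exactly one of them yields a proper balanced distribution through (3.3). The value in case (i) is the worst-case expectile without reinsurance, which can also be obtained from Scarf's bound; the new information there is the threshold $d_+$.

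**Corollary 1.** (i) *The equality $V(d)=\max_{\bar S_2}J$ fails exactly for $d\in(d_-,d_+)$. It therefore holds for all $d\ge0$ if and only if $\theta\le\theta_0$.*

(ii) *The supremum in (2.1) is not attained in $S$ if and only if*
$$\mu<d<s/\mu\quad\text{and}\quad(1+\theta)(1+\beta\mu/d)^2\le\kappa.\tag{3.10}$$

The "only if" part of (ii) is Proposition 4(ii) of Xie *et al.* (2023).

### 3.2. Other reinsurance contracts

**Theorem 2.** *Let $\alpha\in(1/2,1)$ and $\mu,\sigma,\theta>0$.*

(i) *For every change-loss contract $I(x)=c(x-d)_+$ with $c\in[0,1]$ and $d\ge0$, we have $\sup_SJ_I=\sup_{S_3}J_I$.*

(ii) *For every contract $I$, we have $\sup_SJ_I=\sup_{S_4}J_I$.*

(iii) *If $\alpha=3/4$, $\mu=3/2$, $\sigma^2=3/4$ and $\theta$ is sufficiently large, there is a convex piecewise linear contract $I$ with $\sup_{S_3}J_I<\sup_SJ_I$.*

Part (ii) is a routine consequence of the theory of moment sets (Richter 1957; Winkler 1988). We include it because (iii) shows that it is sharp.

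## 4. Proofs of the main results in Section 3

Theorem 1 needs four lemmas, in which $d>0$. We will repeatedly use that, for $p=z^2/(1+z^2)$ and $M=1+\beta p$,
$$\frac{\kappa p}M=\frac{\kappa z^2}{1+\kappa z^2},\qquad (1+\theta)M-\kappa=\frac{\theta(1+\kappa z^2)-\beta}{1+z^2},\qquad h'(z)=\frac{2z\big(\kappa-(1+\theta)M^2\big)}{(1+\kappa z^2)^2}.\tag{4.1}$$

**Lemma 1.** *The root $z^\circ$ exists, is unique and exceeds $z_h$. Moreover:*

(a) *Among the distributions in $\bar S_2$ whose largest atom is at least $d$, the unique maximizer of $J$ is $F_{\hat z}$. Its value is the right side of (3.7), which exceeds $(1+\theta)\mu-\theta d$.*

(b) *A maximizer of $J$ over $\bar S_2$ whose largest atom is less than $d$ must be $F_{z_0}$.*

*Proof.* The function $h$ is positive. By (4.1), $h'>0$ on $(0,z_h)$, $h'(z_h)=0$, and $h'<0$ on $(z_h,\infty)$. With $B=\beta+\theta\kappa$, write
$$g(z)=\frac1{h(z)}=G(z^2),\qquad G(t)=\frac{(1+t)(1+\kappa t)}{\theta+Bt}.$$
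The function $G$ is an increasing affine function plus $C/(\theta+Bt)$, where $C=(1-\theta/B)(1-\kappa\theta/B)>0$. Thus $G''>0$, and $g''=2G'+4z^2G''>0$ for $z>z_h$.

Put $z_-=(-\Delta/\sigma)_+$. The left side of (3.6) has the sign of $\chi=\sigma g-(\Delta+\sigma z)g'$. We have $\chi>0$ on $[z_-,\max\{z_-,z_h\}]$. To the right of this interval, $\chi'=-(\Delta+\sigma z)g''<0$, and $\chi\to-\infty$. This proves the first assertion. It also shows that $(\Delta+\sigma z)h(z)$ increases strictly on $(z_-,z^\circ]$ and decreases strictly afterwards.

Every distribution in $\bar S_2$ has the masses of some $F_z$ at points $\mu-\tau z$ and $\mu+\tau/z$, with $0\le\tau\le\sigma_z$. If the upper point is at least $d$, then $z\le z_d$, and Definition 1 gives
$$J=(1+\theta)\mu-\theta d+(\Delta+\tau z)_+h(z).$$
The last term can be made positive. A maximizer must therefore have $\tau=\sigma_z$ and must maximize $\min\{d,\Delta+\sigma z\}h(z)$ over $z_-<z\le z_d$. This function equals $(\Delta+\sigma z)h(z)$ for $z\le\bar z$ and $dh(z)$ for $z\ge\bar z$. Since $z_h<z^\circ$, it increases strictly up to $\min\{z^\circ,\max\{\bar z,z_h\}\}$ and decreases strictly afterwards. This proves (a).

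If the upper point is less than $d$, then $J=\mu+\beta\tau z/(1+\kappa z^2)$. The condition is open, so a maximizer has $\tau=\sigma_z$, and $z$ is a local maximizer of $\min\{\sigma z,\mu\}/(1+\kappa z^2)$. The only such point is $z_0$. $\square$

The next lemma locates the balanced distributions that are not proper.

**Lemma 2.** (a) *A balanced distribution with $m=0$ exists if and only if $\theta\ge\theta_0$ and $d=d_+$. It is then $F_{z_0}$.*

(b) *If a balanced distribution has $q=p$ and $r>0$, then $\theta>\theta_0$ and $d=d_-$.*

*Proof.* In both cases the distribution is $F_z$ for some $z\le\bar z$, and $a=0$ if and only if $z=\bar z$. Put $\zeta=\kappa z^2$.

(a) Here $L=\sigma(z+1/z)$ and $k=\zeta/(1+\zeta)$, so (3.5) is equivalent to $z=z_0$. By (4.1), equation (3.4) then reads
$$r=\frac{\sigma(1+\kappa z_0^2)^2}{4\beta\kappa z_0^3}(\theta-\theta_0).$$
Since $r\ge0$ and $d=\mu+\sigma/z_0+r$, the conditions are necessary. Taking $q=0$ shows that they are sufficient.

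(b) Here $L+2r=\sigma(z+1/z)$. With $\rho=L/(L+2r)\in(0,1)$, we have
$$k=\frac{\zeta}{1+\zeta}\cdot\frac{1+\rho}{2\rho},$$
and (3.4) becomes
$$\frac{\theta(1+\zeta)-\beta}{1+z^2}=\frac{\beta\zeta}{1+\zeta}\,(\rho^{-2}-1).\tag{4.2}$$
The inequality $k\le1/2$ is equivalent to $\zeta\le\rho$. By (4.2), this is equivalent to $(\theta+b)\zeta^2+(\theta-b)\zeta\le\beta$. The cases of equality correspond as well. Thus (3.5) forces $\zeta=\min\{\kappa\bar z^2,\zeta^*\}$.

As $\zeta\le\rho<1$, we have $z\le z_0$, and (4.2) gives $\theta>\beta/(1+\zeta)\ge\theta_0$. Finally, (4.2) gives $\rho=\rho_1$, so $d=\mu-\sigma z+(L+2r)(1+\rho)/2=d_-$. $\square$

**Lemma 3.** (a) *Let $F=[x_1,1-p;\,x_2,p-q;\,x_3,q]$ be a maximizer with $0<q<p<1$ and*
$$x_1\le e_\alpha^F(X\wedge d)<x_2<d\le x_3.$$
*Then $F$ is a proper balanced distribution.*

(b) *If $\mu+\sigma/z_0<d<d_+$, then $F_{z_0}$ is not a maximizer.*

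*Proof.* Suppose that a loss with mean $\mu$ equals $a\le d$ on an event of probability $1-p$, and put $m=\mathbb E[(X-d)_+]$. Proposition 1(ii), applied to the complementary event, gives
$$J\ge\underline J:=a+\frac{\kappa(\mu-a)}M+\delta m,\qquad \delta=1+\theta-\frac\kappa M.\tag{4.3}$$
Equality holds for the distributions in (a) and (b), with $a$ their lowest atom.

*Step 1: $\delta>0$ in (a).* Suppose that $\delta\le0$, and merge $x_2$ and $x_3$ into their conditional mean $\bar x$. This does not increase $m$. By (4.3), we obtain a two-point maximizer, and its variance is less than $\sigma^2$. By Lemma 1, it is $F_{\hat z}$, with $\bar z<\hat z\le z_h$ and $\bar x\ge d$.

By (4.1), $(1+\theta)M<(1+\theta)M^2\le\kappa$, so $\delta<0$. Also $x_2<d\le\bar x<x_3$, so merging strictly lowered $m$. It therefore strictly raised $J$, a contradiction.

*Step 2: $F$ has the form (3.1) and lies in $S$.* Keep $x_1$, $p$ and $\bar x$ fixed. With $\pi=q/p$, write
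$$x_2=\bar x-\tau\sqrt{\pi/(1-\pi)},\qquad x_3=\bar x+\tau\sqrt{(1-\pi)/\pi}.$$
Small changes of $(\pi,\tau)$ keep the loss non-negative, and the variance does not depend on $\pi$. Moreover,
$$m\ge p\big(\pi(\bar x-d)+\tau\sqrt{\pi(1-\pi)}\big),$$
with equality at $F$. The right side increases strictly in $\tau$ and $\delta>0$, so the variance of $F$ is $\sigma^2$. Its derivative in $\pi$ is $p((x_2+x_3)/2-d)$, which must vanish. Hence $F$ has the form (3.1), with $r>0$.

*Step 3: the first-order conditions.* Vary $(a,m)$ slightly, subject to $a\ge0$, and define the other parameters by (3.3). The resulting distributions lie in $S$. Using $\Delta+2m=r+(1-p)L$, we find
$$\frac{\partial p}{\partial a}=-\frac{2(1-p)}L,\qquad \frac{\partial p}{\partial m}=\frac{4r}{L^2}.$$
The partial derivative of $\underline J$ in $p$ is $-\beta kL/M$. Along the family, therefore,
$$\frac{\partial\underline J}{\partial a}=\frac{\beta(1-p)(2k-1)}M,\qquad \frac{\partial\underline J}{\partial m}=\frac{((1+\theta)M-\kappa)L-4\beta kr}{ML}.\tag{4.4}$$
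Optimality gives (3.4) and (3.5), which proves (a).

In (b) we have $\theta>\theta_0$. The distribution $F_{z_0}$ is the member of the same family with $m=0$ and $r=d-\mu-\sigma/z_0>0$, and small $m>0$ is feasible. By Lemma 2(a), the second derivative listed in (4.4) equals $4\beta k(d_+-d)/(ML)>0$. So $F_{z_0}$ can be improved. $\square$

We now show that the first-order conditions are sufficient.

**Lemma 4.** *A balanced distribution $F$, proper or not, is the unique maximizer.*

*Proof.* Definition 1 shows that $e_\alpha^F(X\wedge d)=a+kL$. From $\kappa p/M\le k\le1/2$ and $\mu-a=pL+2qr$ we obtain
$$p\le\frac1{1+\kappa},\qquad \mu<d,\tag{4.5}$$
and the first inequality is strict if $m>0$. By (3.4), $\kappa/M\le1+\theta$. Hence $kL\le(1+\theta)(\mu-a-m)$, and
$$J(F)\le(1+\theta)\mu.\tag{4.6}$$

*Step 1: a lower bound for the second moment.* For any $G\in\bar S$ and $X\sim G$, put
$$e=e_\alpha(X\wedge d),\quad m=\mathbb E[(X-d)_+],\quad N=\mathbb E[(e-X)_+],\quad v=\mu-2m,\quad n=e-N.$$
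Then $0<e\le d$ and $n=\mathbb E[X\wedge e]>0$. By Proposition 1(i),
$$e=\mu-m+bN,\qquad J(G)=\mu+bN+\theta m.\tag{4.7}$$
We regard $e$, $v$ and $n$ as affine functions of $(m,N)$.

For $y\in\mathbb R$, let $T_y(x)=(x-y)^2-4(d-y)(x-d)_+$. This equals $(x+y-2d)^2$ for $x\ge d$, so $T_y\ge0$. For $x\ge0$,
$$T_y(x)\ge4(y-e)(e-x)_+,\tag{4.8}$$
$$T_y(x)\ge \frac{y^2}{e}(e-x)_+\qquad\text{if }y\ge2e.\tag{4.9}$$
Indeed, for $x<e$ the two differences are $(x+y-2e)^2$ and $x(x+y(y-2e)/e)$. Also,
$$\mathbb E[T_y(X)]=\mathbb E[X^2]-4dm-2yv+y^2.$$
Take $y=v+2N$ in (4.8) if $v\le2n$, and $y=ev/n$ in (4.9) if $v\ge2n$. This yields
$$\mathbb E[X^2]\ge\Sigma(m,N):=\begin{cases}\Sigma_1=4dm+(v+2N)^2-4eN,&v\le2n,\\ \Sigma_2=4dm+ev^2/n,&v\ge2n.\end{cases}\tag{4.10}$$
Since $\Sigma_2-\Sigma_1=N(v-2n)^2/n$, the function $\Sigma$ is continuously differentiable on $\{n>0\}$.

*Step 2: convexity along a level line.* Let $\ell$ be the part of the line $\mu+bN+\theta m=J(F)$ on which $m\ge0$, $e>0$ and $n>0$. It is an interval, which we parametrize by $-m$. Along $\ell$,
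$$v'=2,\qquad N'=\theta/b,\qquad e'=1+\theta,\qquad n'=1-\theta/\beta.$$
As $b<1$,
$$\Sigma_1''=8\big((1+\theta/b)^2-(1+\theta)\theta/b\big)>0.$$
Where $v\ge2n$, we have
$$\Sigma_2''=\frac{2ev^2}{n}\bigg[\Big(\frac2v-\frac{n'}n\Big)^2+\frac{1+\theta}e\Big(\frac4v-\frac{n'}n\Big)\bigg].$$
By (4.6), $e\le(1+\theta)(\mu-m)$ on $\ell$. Therefore
$$n=\frac{\mu-m-e/\kappa}{b}\ge(\mu-m)n'.$$
If $n'>0$, this gives $n'/n\le1/v$, because $0<v\le\mu-m$. If $n'\le0$, the same bound is trivial. Hence $\Sigma_2''>0$, and $\Sigma$ is strictly convex on $\ell$.

*Step 3: the point corresponding to $F$.* At this point,
$$e=a+kL,\qquad N=(1-p)kL,\qquad v=a+pL,\qquad n=a+pkL.$$
If $k=1/2$, then $v\le2n$ and $v+2N=d-r$. If $k<1/2$, then $a=0$, $v>2n$ and $ev/n=d-r$. In either case Step 1 uses $y=d-r$, and the relevant inequality, (4.8) or (4.9), is an equality exactly on $\{a,d-r,d+r\}$. Thus $\Sigma=s$ at this point. In both cases, differentiation along $\ell$ gives
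$$\Sigma'=-4r+\frac Lk\Big(\frac\theta b-(1+\theta)(1-p)\Big)=-4r+\frac{L\big((1+\theta)M-\kappa\big)}{\beta k},$$
which is zero by (3.4). Consequently $\Sigma>s$ at every other point of $\ell$.

*Step 4: conclusion.* Let $G\in\bar S$ satisfy $J(G)=J(F)$. By (4.10) and Step 3, $G$ has the same $(m,N)$ as $F$, has second moment $s$, and is supported on $\{a,d-r,d+r\}$. A distribution on three given points is determined by its first two moments, so $G=F$.

Suppose that $J(G)>J(F)$. By (4.5) and (4.7), the point mass at $\mu$ has value $\mu<J(F)$. By continuity, some mixture of $G$ with this point mass has value $J(F)$ and variance less than $\sigma^2$. This contradicts the preceding paragraph. $\square$

**Proof of Theorem 1.** Let $F$ be a maximizer and $e=e_\alpha^F(X\wedge d)$. If $e=d$, then $X\ge d$ almost surely and $J(F)=(1+\theta)\mu-\theta d$, contrary to Lemma 1(a). Hence $e<d$. Following Xie *et al.* (2023), replace $X$ by its conditional expectation given the partition
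$$\{X\le e\},\qquad\{e<X<d\},\qquad\{X\ge d\}.$$
Call the resulting distribution the *reduction* of $F$. The mean, $\mathbb E[(e-X)_+]$ and $\mathbb E[(X-d)_+]$ are unchanged. By Proposition 1(i), the reduction has the same $e$ and is again a maximizer. Its variance is strictly smaller unless it equals $F$. By Lemma 3(a), it either has at most two atoms or is proper and balanced.

*Case (i).* Let $d\ge d_+$. Choose a loading $\theta'\ge\max\{\theta,\theta_0\}$ whose upper threshold equals $d$, and let $J'$ be the corresponding objective. By Lemmas 2(a) and 4, every $G\ne F_{z_0}$ in $\bar S$ satisfies
$$J(G)\le J'(G)<J'(F_{z_0})=J(F_{z_0})=\mu+\theta_0\sigma z_0.$$

*The deductibles that need three atoms.* Let
$$W=\{d\ge0:V(d)>\max\nolimits_{\bar S_2}J\}.$$
The objective is Lipschitz in $d$, uniformly in $F$. Together with (i), this shows that $W$ is an open subset of $(0,d_+)$. By the first paragraph and Lemma 4, $d\in W$ if and only if a proper balanced distribution exists for $d$.

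Let $d\in\partial W$, and take $d_j\in W$ tending to $d$. The parameters $a,L,r,p,q,k$ of the corresponding balanced distributions are bounded, so they converge along a subsequence. The limit satisfies (3.2), (3.4), (3.5), $\kappa(pL+m)=kML$ and $p\le1/(1+\kappa)$. If $p=0$ or $L=0$, then $m=0$, and (3.2) gives $\sigma=0$, which is false. So the limit is balanced. It is not proper, since $d\notin W$. Lemma 2 now gives
$$\partial W\subseteq\{d_-,d_+\}.$$
If $\theta\le\theta_0$, the bounded open set $W$ has at most one boundary point, so it is empty.

Let $\theta>\theta_0$. We claim that $W$ contains a left neighbourhood of $d_+$. Otherwise there are $d_j\uparrow d_+$, with $d_j<d_+$, that have maximizers $G_j\in\bar S_2$. By compactness and the uniqueness in (i), $G_j\to F_{z_0}$. The limit has two distinct atoms, so the largest atom of $G_j$ tends to $\mu+\sigma/z_0<d_+$. Lemma 1(b) gives $G_j=F_{z_0}$ for large $j$, contradicting Lemma 3(b). The claim follows. Hence $d_-<d_+$ and $W=(d_-,d_+)$.

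*Case (ii).* Here $d\notin W$, so the reduction of any maximizer $F$ has at most two atoms. By Lemmas 1 and 3(b), it is $F_{\hat z}$. This proves (3.7). If $\hat z\le\bar z$, the reduction has variance $\sigma^2$, so $F=F_{\hat z}$.

If $\hat z>\bar z$, the atoms of the reduction are $0$ and a point of $[d,\infty)$. Then $F$ has mass $1/(1+\hat z^2)$ at $0$ and no mass in $(0,d)$. Conversely, every such $F\in\bar S$ has the same mean and the same law of $X\wedge d$ as $F_{\hat z}$, so it is a maximizer. If $\hat z=z_d$, the upper atom is $d$, which forces $F=F_{\hat z}$. If $\hat z<z_d$, the upper atom exceeds $d$. It can then be split within $[d,\infty)$, as in Proposition 2, to reach variance $\sigma^2$.

*Case (iii).* Existence and uniqueness follow from $d\in W$ and Lemma 4. If $a>0$, then $k=1/2$. Put $\omega=ML/(2\beta)>0$. The definition of $k$, the identity $M=1-p+\kappa p$ and (3.4) give
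$$pL=b\omega-m,\qquad(1-p)L=\kappa(b\omega+m),\qquad r=(\theta-\beta/2)\omega-\kappa m/2.$$
Substituting in (3.2) and in $d=a+L+r$, we obtain $a=\mu-b\omega-m$ and
$$(2\theta+\beta)\omega=2\Delta+(4-\kappa)m,\qquad \sigma^2-\beta b\omega^2=m\big(4\Delta+(4-\kappa)m\big).$$
Squaring the first equation and using the second gives the formula for $\omega$. The formula for $m$ follows, its denominator being positive by (4.5). The value is $a+L/2+(1+\theta)m$, which is the stated expression.

If $a=0$, then (3.3) gives $p=v^2/Q$ and $L=Q/v$. Equation (3.4) becomes (3.9), and the value is $kL+(1+\theta)m$. Finally, the Cauchy–Schwarz inequality and the strict form of (4.5) give $\mu^2\le ps<s/(1+\kappa)$. So $a=0$ requires $\sigma^2>\kappa\mu^2$. $\square$

**Proof of Corollary 1.** Part (i) is the description of $W$. By Theorem 1, no maximizer lies in $S$ exactly when case (ii) holds with $\bar z<\hat z=z_d$. Since $z_h<z^\circ$, the last condition is equivalent to $\bar z<z_d\le z_h$.

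The inequalities $\bar z<z_d<\infty$ say that $\mu<d<s/\mu$, and then $F_{z_d}$ has upper mass $\mu/d$. By (4.1), $\bar z<z_d\le z_h$ is therefore equivalent to (3.10).

It remains to check that (3.10) implies case (ii). We have $d<s/\mu\le d_+$. Also, $\bar z<z_h$ gives $(1+\theta)M<\kappa$ at $z=\bar z$. By (4.1), $\theta<\beta/(1+\kappa\bar z^2)\le\theta_0$, so $d_-=d_+$. $\square$

**Proof of Theorem 2.** (i) The case $c=1$ is the theorem of Xie *et al.* (2023), so let $c<1$. Variance is lower semicontinuous on $\bar S$, so there is a maximizer $F$ of least variance. Let $X\sim F$ and put
$$A=\{R(X)>e_\alpha(R(X))\},\qquad\gamma=\frac1{1+\beta\mathbb P(A)},$$
$$\phi_0=\gamma R+(1+\theta)I,\qquad \phi_1=\kappa\gamma R+(1+\theta)I.$$
By Proposition 1(ii), any loss $X'$ has cost at least $\mathbb E[\phi_1(X')1_A+\phi_0(X')1_{A^c}]$, with equality for $X'=X$.

The events $A$ and $\{X>d\}$ are nested, so they generate at most three cells. On each cell the relevant $\phi_i$ is affine. Conditioning on the cells gives a maximizer, so $X$ is constant on each cell by minimality. If $F\in S$ or $F\in\bar S_2$, the claim follows from Proposition 2.

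Otherwise, $F$ has three atoms $x_1<x_2<x_3$ and variance less than $\sigma^2$. A small spread of $x_2$ and $x_3$ that preserves the mean is then feasible. There are two cases.

- *Only the cell of $x_3$ lies in $A$, and $x_2>d$.* The slope of $\phi_1$ at $x_3$ exceeds that of $\phi_0$ at $x_2$ by $\beta\gamma(1-c)>0$. The spread strictly raises the cost.
- *The cells of $x_2$ and $x_3$ lie in $A$, and $x_2\le d<x_3$.* If $\phi_1$ is concave, merging these atoms gives a maximizer of smaller variance. Otherwise $\phi_1$ has a strictly convex kink at $d$, and the spread strictly raises the cost.

Each case contradicts the choice of $F$.

(ii) Let $F\in S$ and $e=e^F_\alpha(R(X))$. Richter's (1957) theorem states that the expectations of finitely many integrable functions can be matched by a finitely supported probability measure on the same space. Apply it to $x$, $x^2$, $I(x)$ and $\psi(x)=\kappa(R(x)-e)_+-(e-R(x))_+$. On the resulting support, maximize $\mathbb E[I(X)]$ subject to total mass one, the two moment equations and $\mathbb E[\psi(X)]=0$. This linear program has four equality constraints, so it has a solution with at most four atoms. That solution has the same expectile as $F$ and at least the same premium.

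(iii) Define
$$I_0(x)=\tfrac13\big[(x-\tfrac12)_++(x-\tfrac32)_++(x-\tfrac52)_+\big],\qquad I(x)=I_0(x)-\frac{4(x-\frac12)_+}{15(1+\theta)}.$$
Then $I$ is a convex contract. We have $I_0(x)\le x^2/6$, with equality exactly on $\{0,1,2,3\}$. Since $s=3$, it follows that $D(F):=\frac12-\mathbb E[I_0(X)]\ge0$ on $\bar S$. The zeros of $D$ are the mixtures of
$$G_0=[0,\tfrac14;\,2,\tfrac34]\quad\text{and}\quad G_1=[1,\tfrac34;\,3,\tfrac14].$$
Let $\Psi(F)=e_\alpha(X-I_0(X))-\frac4{15}\mathbb E[(X-\frac12)_+]$, which is continuous and bounded on $\bar S$. By Proposition 1(iii), uniformly on $\bar S$ as $\theta\to\infty$,
$$J_I(F)=\frac{1+\theta}2-(1+\theta)D(F)+\Psi(F)+o(1).$$
The function $x-I_0(x)$ takes the values $0,\frac56,\frac43,\frac32$ at $0,1,2,3$. With $\kappa=3$ and $\bar G=(G_0+G_1)/2\in S$, we compute
$$\Psi(G_0)=\tfrac65-\tfrac3{10}=\tfrac9{10},\qquad \Psi(G_1)=\tfrac76-\tfrac4{15}=\tfrac9{10},\qquad \Psi(\bar G)=\tfrac{19}{16}-\tfrac{17}{60}=\tfrac9{10}+\tfrac1{240}.$$

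Suppose that the claim fails along $\theta_j\to\infty$. Choose $H_j\in S_3$ whose cost at $\theta_j$ is at least that of $\bar G$ minus $1/j$. Then $D(H_j)\to0$ and $\liminf\Psi(H_j)\ge\Psi(\bar G)$. A limit point of $(H_j)$ is a zero of $D$ with at most three atoms, so it is $G_0$ or $G_1$. This contradicts the values above. $\square$

## 5. Numerical examples

We use parameters from Xie *et al.* (2023), with $\mu=15$. All decimals are rounded.

First let $\alpha=0.9$, $\theta=0.2$ and $\sigma=5$. Then $\theta_0=4$, so there is a two-point maximizer for every deductible. At $d=11.16$, Theorem 1(ii) gives $\hat z=2.08$,
$$F^*=[4.59,\,0.19;\ 17.40,\,0.81],\qquad V(d)=17.08.$$
This agrees with the value found numerically in their Table 1.

Next let $\alpha=0.6$ and $\theta=0.8$. Table 1 lists the deductibles for which three atoms are needed.

**Table 1.** *Thresholds for $\mu=15$, $\alpha=0.6$ and $\theta=0.8$.*

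| $\sigma$ | $\theta_0$ | $d_-$ | $d_+$ |
|---|---|---|---|
| 5 | 0.250 | 20.79 | 27.86 |
| 10 | 0.250 | 26.58 | 40.72 |
| 20 | 0.271 | 38.16 | 70.07 |

For $\sigma=5$ and $d=24$, formula (3.8) gives $\omega=8.949$ and $m=0.317$. Hence
$$F^*=[11.700,\,0.650;\ 19.316,\,0.282;\ 28.684,\,0.068],\qquad V(24)=16.078.$$
For all $d\ge d_+$, the value is constant and equal to $16.02$, the figure they report for $d=\infty$.

## 6. Concluding remarks

For an expectile of level above $1/2$ and a non-negative loss with known mean and variance, we have determined all worst-case distributions of a stop-loss contract. The three-point reduction of the worst-case value extends to change-loss contracts, but not to all convex contracts. Our formulas rely on the second moment through the reflection in (3.2) and the bounds (4.8) and (4.9). They do not cover the higher-moment constraint for which Xie *et al.* (2023) also state a three-point reduction. An explicit solution in that setting, and one for change-loss contracts, remain open.
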